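# Lower Bounds for the Knapsack Problem with Integer Coefficients of Polynomial Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Boolean Knapsack problem $a^T\xi=b$, $\xi\in\{0,1\}^n$, for algorithms that use the four arithmetic operations and sign tests at unit cost. Brimkov and Dantchev proved that, for real coefficients, about $n\log n$ steps are needed even when $b/a_{\min}\le 3$. We determine the dependence on $b/a_{\min}$ up to a logarithmic factor, and we show that the hard instances can be taken to be integers of polynomial length.

Let $n$ be large, $3\le k\le n$, and $H=nk\log(2n/k)$. For every integer $b\ge 2^{H^2}$, a deterministic algorithm that is correct on the integer instances with $b/k\le a_i\le b$ needs $\Omega(H)$ steps. In particular, Ben-Or's bound $\Omega(n^2)$ holds for integers of $O(n^4)$ bits. The proof gives a version of the component-counting method that needs correctness only on a grid. For randomized algorithms with two-sided error we obtain $\Omega(\min\{H,\ n\log\log b\})$, provided that $b\ge 2^{n^5}$.

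## 1 Introduction

In the model of Blum, Shub and Smale [5], a machine operates on real numbers at unit cost. The usual way to prove a lower bound there is Ben-Or's method [4], which counts the connected components of the set of rejected inputs. A standard test case is the following problem.

> $(\mathrm{KP})$ Given positive $a_1,\dots,a_n$ and $b$, decide whether $a^T\xi=b$ for some $\xi\in\{0,1\}^n$.

For real coefficients, an $\Omega(n^2)$ bound is due to Dobkin and Lipton [7] for linear tests and to Ben-Or [4] for computation trees. Grigoriev and Karpinski [9] extended it to randomized trees; see also [8]. Brimkov and Dantchev [6] brought in the smallest coefficient $a_{\min}$. Their main theorem gives $\Omega(n\log n)$ when $a_{\min}\ge b/3$, and so excludes time $o(n\log n)\,f(b/a_{\min})$ for every continuous $f$. In the other direction, Kane, Lovett and Moran [11] constructed nonuniform trees with few linear tests.

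The bound of [6] is also asserted there for integer coefficients, by dividing the equation by $b$. That step needs a further argument, since an algorithm that is right on integers may be wrong between them. Yao [16] developed a method for passing to integer inputs; related results are due to Lubiw and Rácz [12] and Hirsch [10]. These theorems concern trees that are correct on integers of unbounded size. Mulmuley [14] obtained bounds for inputs of polynomial length, but they are bounds on parallel time. We know of no earlier proof of the $n\log n$ or the $n^2$ bound for KP on integers of polynomial length. The obstacle is that a tree of depth $T$ can test polynomials of exponential degree in $T$. The components counted in [4] may then be joined by very thin channels that miss all integer points.

In this paper we remove this obstacle. Logarithms are binary, except for $\ln$. For integers $3\le k\le n$ and $b$, put
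$$H=nk\log(2n/k),\qquad I(n,k,b)=\{a\in\mathbf Z^n:\ b/k\le a_i\le b\ \text{ for all } i\}.$$
Our main result, Theorem 2, says that for large $n$ and $b\ge2^{n^2}$, deciding KP on the finite set $I(n,k,b)$ takes
$$\Omega\big(\min\{H,\sqrt{\log b}\,\}\big)$$
steps. This has three consequences.

- With $k=3$, the bound $\Omega(n\log n)$ of [6] holds for integers of $O(n^2\log^2n)$ bits.
- With $k=n$, the bound $\Omega(n^2)$ of [4] holds for integers of $O(n^4)$ bits.
- In between, the bound is $\Omega(H)$ for integers of $O(H^2)$ bits. Hence a running time $f(b/a_{\min})\,n\log n$, with $f$ nondecreasing, requires $f(k)=\Omega(k)$.

We count only tests and nonscalar operations. In that measure the bound $\Omega(H)$ is within a factor $O(\log n)$ of optimal, by [11]. For real inputs it follows from Ben-Or's theorem and the elementary construction in Lemma 4 below. The substance of our result is that it holds on short integers.

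The tool is Theorem 1, a counting theorem for convex cells. It also gives $\Omega(n\log n)$ for element distinctness on integers of $O(n^2\log^2n)$ bits. Theorem 3 treats randomized algorithms by a different argument. Both proofs use the low complexity of gradients, an idea of Baur and Strassen [2] that also underlies the randomized bounds for real inputs [8, 9].

## 2 Model of Computation

A node of a *computation tree* either applies one of $+,-,*,/$ to inputs, real constants or earlier values, or branches on the sign of a value. Leaves accept or reject. There is no floor function and no indirect addressing.

The *cost* of an input is the number of branchings, multiplications and divisions on its path, with multiplications by constants left out. Affine combinations are therefore free. A tree *decides* a problem on a set $I$ if it answers correctly on every input in $I$, and its cost is the maximum over $I$. Nothing is required outside $I$, and the tree may depend on $n$, $k$ and $b$. A Blum–Shub–Smale machine unrolls into a tree whose cost is at most its running time.

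A *randomized tree* of cost $S$ is a finitely supported distribution on trees of cost at most $S$. It must answer each input in $I$ correctly with probability at least $2/3$.

It is convenient to have only one kind of node. In a *normal tree* with input $x\in\mathbf R^m$, a node at level $t\ge1$ carries an affine form $\ell_t$ in $x_1,\dots,x_m,z_1,\dots,z_{t-1}$. It branches three ways on the sign of $\ell_t$ and sets $z_t=1/\ell_t$, or $z_t=0$ if $\ell_t=0$. A node or leaf is *regular* if all outcomes on the way to it are nonzero. An input is regular if it ends at a regular leaf.

**Lemma 1** *A tree of cost $S$ on $I$ can be replaced by a normal tree of depth at most $7S$ that gives the same answers on $I$ and has the following property. Each regular node at level $t$ has a nonzero polynomial $f_t(x)$ of degree at most $2^{t-1}$ such that*
$$\ell_t=\frac{f_t}{f_1\cdots f_{t-1}},\tag{1}$$
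*where $f_1,\dots,f_{t-1}$ belong to its ancestors.*

*Proof.* Cut the tree off at cost $S$, and represent every value as an affine form in $x$ and $z$. A branching takes one normal node. For $u\ne0,-1$ we have
$$u^2=\Big(\frac1u-\frac1{u+1}\Big)^{-1}-u,$$
and the first two inversions detect the exceptional values. So a square takes three nodes, a product takes six, and a quotient takes seven.

Now proceed downwards from the root. At a regular node, $\ell_t$ is a rational function of $x$. If this function is identically zero, replace the node by its zero child and substitute $z_t=0$. Otherwise define $f_t$ by (1). By induction, $z_s=f_1\cdots f_{s-1}/f_s$ for $s<t$. Multiplying any of $1,x_i,z_s$ by $f_1\cdots f_{t-1}$ therefore gives a polynomial of degree at most $2^{t-1}$. □

From now on all normal trees have this property. If the depth is at most $T$, there are fewer than $2^T$ regular internal nodes and at most $2^T$ regular leaves. By (1), the inputs reaching a given regular node are described by prescribing nonzero signs for the polynomials of its ancestors.

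We use two published bounds. Let $V\subseteq\mathbf R^v$ be an algebraic set of dimension at most $j$, defined by equations of degree at most 2.

- **(A)** $V$ has at most $3^v$ connected components (Milnor [13]).
- **(B)** Any $p$ polynomials of degree at most 2 realize at most $3^v\sum_{l\le j}4^l\binom pl$ sign vectors on $V$ (Basu, Pollack and Roy [1]).

The next lemma is the Baur–Strassen idea [2] in a form suited to (A) and (B).

**Lemma 2** *Let $f_1,\dots,f_\tau$ be the polynomials on the path to a regular leaf, and let $w_1,\dots,w_\tau$ be real. On $X=\{x:f_1(x)\cdots f_\tau(x)\ne0\}$ put $\Lambda=\sum_t w_t\ln|f_t|$. There is an algebraic set $V\subseteq\mathbf R^{m+2\tau}$, defined by equations of degree at most 2, which is the graph of a continuous rational map on $X$. On $V$, each $\partial\Lambda/\partial x_i$ agrees with a polynomial $G_i$ of degree at most 2.*

*Proof.* By (1), $\Lambda=\sum_t c_t\ln|\ell_t|$ for some real $c_t$. Regard $x$, $z$ and new variables $\lambda_1,\dots,\lambda_\tau$ as independent, and consider
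$$\omega=\sum_t c_tz_t\,d\ell_t+\sum_t\lambda_t\,d(z_t\ell_t).$$
The coefficients of the $dx_i$ and $dz_t$ in $\omega$ have degree at most 2. Define $V$ by the equations $z_t\ell_t=1$ and by the vanishing of the coefficient of every $dz_t$.

The equations $z_t\ell_t=1$ are solvable exactly when $x\in X$, and then they determine $z$. The coefficient of $dz_t$ is $\lambda_t\ell_t$ plus terms involving only $x$, $z$ and the $\lambda_s$ with $s>t$. So the remaining equations determine $\lambda_\tau,\dots,\lambda_1$ in turn. On $V$ we have $d(z_t\ell_t)=0$, whence $\omega=d\Lambda$. Take $G_i$ to be the coefficient of $dx_i$. □

## 3 Lower Bound

### 3.1 Counting Convex Cells on a Grid

We begin with a consequence of Markov's inequality. Its first step is the multivariate form given by Wilhelmsen [15]. Distances are Euclidean, and balls are closed.

**Lemma 3** *Let $A\subset\mathbf R^m$ be compact and convex, and let it contain a ball of radius $\alpha$. Let $f$ be a polynomial of degree at most $d$ with $|f|\le\mu$ on $A$. For $x\in A$, $y\in\mathbf R^m$ and $u=2d^2|y-x|/\alpha$,*
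$$|f(y)-f(x)|\le\mu\sum_{j=1}^d\frac{u^j}{j!}.$$
*In particular, $|f(y)|\le\mu(1+u)^d$.*

*Proof.* Let $c$ be the centre of the ball and $v$ a unit vector. Markov's inequality on the segments from $x$ to $c\pm\alpha v$ gives $|\nabla f(x)\cdot(c\pm\alpha v-x)|\le2d^2\mu$. Subtracting, we get $|\partial_vf|\le2d^2\mu/\alpha$ on $A$. Iteration gives $|\partial_v^jf|\le(2d^2/\alpha)^j\mu$ on $A$. Now apply Taylor's formula at $x$. □

The proof of the following theorem assigns to each leaf a weighted sum of logarithms of its test polynomials. In each cell we descend the tree by maximizing this sum. The weights decrease fast enough that later tests cannot pull the maximum into a thin channel.

**Theorem 1** *Let $C_1,\dots,C_N\subset\mathbf R^m$ be compact convex sets with disjoint interiors. Suppose that each has diameter at most 1 and contains a ball of radius $\rho$. Consider a normal tree of depth at most $T$, where $T\ge1$, and put*
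$$r=\Big(\frac{\rho}{100\cdot4^T}\Big)^{3T}.$$
*If every ball of radius $r$ centred on the boundary of some $C_j$ contains both an accepted and a rejected point, then $N\le3^m\,18^T$.*

*Proof.* Put
$$d=2^T,\qquad q=100d^2/\rho,\qquad w_t=q^{-2t},\qquad r_t=q^{-3t},$$
so that $r=r_T$. Fix one of the sets and call it $C$.

*Choice of a path.* Start at the root with $W_0=\mathbf R^m$, $\Lambda_0=0$, $\Lambda_0^*=0$ and any $p_0\in C$. Suppose we have arrived at a regular internal node with polynomial $f_t$. Let $W_{t-1}$ be the open set of inputs reaching this node, and suppose that it contains $p_{t-1}\in C$. Put
$$\Lambda_t=\Lambda_{t-1}+w_t\ln|f_t|,\qquad \Lambda_t^*=\max_{C\cap W_{t-1}}\Lambda_t .$$
The maximum exists and is finite. Indeed, $\prod_{s\le t}|f_s|^{w_s}$ is continuous and vanishes on the boundary of $W_{t-1}$. It is positive somewhere on $C\cap W_{t-1}$, because that set has interior points. Let $p_t$ be a maximizer. Then $f_t(p_t)\ne0$, and we move to the child to which $p_t$ goes. The inputs reaching that child form $W_t$.

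*Claim.* Let $x\in C\cap W_t$ satisfy $\Lambda_t(x)\ge\Lambda_t^*-w_t$. Then every $y$ with $|y-x|\le r_t$ lies in $W_t$ and satisfies
$$|\Lambda_t(y)-\Lambda_t(x)|\le q^t|y-x|.$$

The claim is trivial for $t=0$. Assume it for $t-1$. For $p\in C$ define
$$A(p)=p+qr_t(C-p).$$
This convex set lies in $C$, within distance $qr_t\le r_{t-1}$ of $p$. It contains a ball of radius $qr_t\rho=100d^2r_t$. Note that $q^{t-1}\cdot qr_t=w_t$. So whenever $p$ satisfies the hypothesis of the claim for $t-1$, we have
$$A(p)\subseteq C\cap W_{t-1},\qquad \Lambda_{t-1}\ge\Lambda_{t-1}(p)-w_t\ \text{ on }A(p).\tag{2}$$

We first show that $x$ satisfies the hypothesis for $t-1$. Let $F=\max_C|f_t|$. Lemma 3 gives
$$F\le\Big(1+\frac1{50r_t}\Big)^d\max_{A(p_{t-1})}|f_t|\le r_t^{-d}\max_{A(p_{t-1})}|f_t|.$$
Evaluate $\Lambda_t$ at a point where $|f_t|$ is largest on $A(p_{t-1})$. By (2),
$$\Lambda_t^*\ge\Lambda_{t-1}^*-w_t+w_t(\ln F-3dt\ln q).$$
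Since $|f_t(x)|\le F$, it follows that
$$\Lambda_{t-1}(x)\ge\Lambda_t^*-w_t-w_t\ln F\ge\Lambda_{t-1}^*-w_t(2+3dT\ln q).$$
We have $dT\le q/100$, so $2+3dT\ln q\le q^2$. Hence $\Lambda_{t-1}(x)\ge\Lambda_{t-1}^*-w_{t-1}$, as required.

We may therefore apply (2) with $p=x$. On $A(x)$ we have
$$\Lambda_t\le\Lambda_t^*\le\Lambda_t(x)+w_t\qquad\text{and}\qquad\Lambda_{t-1}\ge\Lambda_{t-1}(x)-w_t.$$
Thus $|f_t|\le e^2|f_t(x)|$ on $A(x)$. Let $|y-x|\le r_t$, and put $u=|y-x|/(50r_t)\le1/50$. By Lemma 3,
$$\Big|\frac{f_t(y)}{f_t(x)}-1\Big|\le e^2(e^u-1)\le8u<\frac12 .$$
So $f_t(y)$ has the sign of $f_t(x)$. By induction $y\in W_{t-1}$, and hence $y\in W_t$. Moreover,
$$|\Lambda_t(y)-\Lambda_t(x)|\le q^{t-1}|y-x|+16uw_t=\Big(\frac1q+\frac{16}{50}\Big)q^t|y-x|\le q^t|y-x|.$$
This proves the claim.

*Counting.* The path ends at a regular leaf after $\tau\le T$ steps. Let $P$ be the set of maximizers of $\Lambda_\tau$ on $C\cap W_\tau$; it contains $p_\tau$. By the claim, the whole ball of radius $r$ around any point of $P$ goes to this leaf. By the hypothesis of the theorem, $P$ lies in the interior of $C$. In particular, $p_\tau$ is a critical point of $\Lambda_\tau$.

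Let $\Gamma$ be the connected component containing $p_\tau$ of the set
$$\{x:\ f_1(x)\cdots f_\tau(x)\ne0,\ \nabla\Lambda_\tau(x)=0\}.$$
The signs of the $f_t$ are constant on $\Gamma$, so $\Gamma\subseteq W_\tau$. The set $\Gamma$ is semialgebraic, so any two of its points are joined within it by a continuous path that is smooth except at finitely many points. Hence $\Lambda_\tau$ is constant on $\Gamma$, and $\Gamma\cap C\subseteq P$. It follows that $\Gamma$ misses the boundary of $C$. Being connected, it lies in the interior of $C$.

The function $\Lambda_\tau$ depends only on the leaf, since the weights do not depend on $C$. Distinct sets $C_j$ therefore give distinct pairs consisting of a leaf and a component $\Gamma$. By Lemma 2 and (A), applied to $V\cap\{G_1=\dots=G_m=0\}$, each leaf has at most $3^{m+2T}$ such components. Thus $N\le2^T3^{m+2T}$. □

### 3.2 Application to the Knapsack Problem

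We use the following auxiliary problem.

> $\mathrm{DIV}(m,K,Q)$ Given integers $x_1,\dots,x_m\in[0,KQ]$, decide whether some $x_i$ is divisible by $Q$.

Here and below, "large $n$" means that $n$ exceeds an absolute constant. All implied constants are absolute.

**Lemma 4** *Let $n$ be large, $3\le k\le n$ and $b\ge2^{n^2}$. There are integers $m,K,Q$ with*
$$n/2\le m\le n,\qquad K\ge9,\qquad\log K=\Theta(k\log(2n/k)),\qquad\log Q\ge\log b-O(n),$$
*and an affine map that sends each instance of $\mathrm{DIV}(m,K,Q)$ to an instance of KP in $I(n,k,b)$ with the same answer.*

*Proof.* Put
$$h=\min\Big\{\Big\lfloor\frac{k-1}2\Big\rfloor,\Big\lfloor\frac n{20}\Big\rfloor\Big\},\qquad g=\Big\lfloor\frac n{2h}\Big\rfloor,\qquad K=g^h-1,\qquad m=n-gh,$$
$$U=\Big\lfloor\frac b{4h+1}\Big\rfloor,\qquad Q=\Big\lfloor\frac U{nK}\Big\rfloor .$$
Then $k/40\le h<k/2$ and $\max\{10,\lfloor n/k\rfloor\}\le g\le20n/k$. The stated estimates follow, because $k\log(2n/k)=O(n)$. Also $(4h+1)U\le b<(4h+2)U$.

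The instance has $gh$ *fixed* items and $m$ *free* items:
$$2U+jg^sQ\quad(0\le j<g,\ 0\le s<h),\qquad\qquad b-2hU-x_i\quad(1\le i\le m).$$
All items lie between $2U$ and $b$, and $2U>b/k$. Call $jg^sQ$ the *excess* of the corresponding fixed item. The sum of all excesses is $gKQ/2\le U/4$. Also $x_i\le KQ\le U/4$.

Two free items have sum greater than $b$. A sum of fixed items has remainder at most $U/4$ modulo $2U$, whereas $b$ has remainder at least $U$. So a solution uses exactly one free item, say the $i$th. If it also uses $l$ fixed items of total excess $E$, then
$$2lU+E=2hU+x_i.$$
This forces $l=h$ and $x_i=E$, so $Q$ divides $x_i$.

Conversely, suppose that $Q$ divides $x_i$. The $h$ digits of $x_i/Q$ in base $g$ select $h$ fixed items of total excess $x_i$. Together with the $i$th free item, they sum to $b$. □

We can now prove the main result.

**Theorem 2** *Let $n$ be large, $3\le k\le n$ and $b\ge2^{n^2}$. Every computation tree that decides KP on $I(n,k,b)$ has cost*
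$$\Omega\big(\min\{H,\sqrt{\log b}\,\}\big).$$
*In particular, the cost is $\Omega(nk\log(2n/k))$ whenever $b\ge2^{H^2}$.*

*Proof.* Put $L=\min\{H,\sqrt{\log b}\}$, and note that $L\ge n$. Lemmas 4 and 1 give a normal tree for $\mathrm{DIV}(m,K,Q)$ whose depth $T\ge1$ is at most seven times the cost. If $T>L/10$ we are done, so assume $T\le L/10$.

Divide $[0,KQ]^m$ into $K^m$ cubes of side $Q$, and let $p$ be a boundary point of one of them. Some coordinate of $p$ is a multiple of $Q$, so rounding the other coordinates gives an accepted point. Moving each coordinate by at most 1 gives an integer point in the interior of the cube, and this point is rejected. Both points are within distance $\sqrt m$ of $p$.

Rescale by the factor $1/(Q\sqrt m)$. The cubes now have diameter 1 and contain balls of radius $\rho=1/(2\sqrt m)$. The two points are within distance $1/Q$ of $p$. For large $n$, the radius $r$ of Theorem 1 satisfies
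$$\log\frac1r=3T\big(2T+\log(200\sqrt m)\big)\le\frac{L^2}2\le\log Q .$$
So Theorem 1 applies and gives $K^m\le3^m18^T$. Since $K\ge9$,
$$T\ge\frac{m\log K}{2\log18}=\Omega(H).\qquad\square$$

On the instances of Lemma 4 the bound $\Omega(H)$ is attained, by a binary search for each $x_i$. For the whole of $I(n,k,b)$ we can use [11, Corollary 1.9]. It states that the signs of $p$ linear forms in $n$ variables with coefficients in $\{-1,0,1\}$ can be found with $O(n\log n\log p)$ linear tests. Only the forms $a^T\xi-b$ in which $\xi$ has at most $k$ ones matter. This gives a tree of cost $O(H\log n)$.

Theorem 1 is not specific to KP. As a second application, we bound the size of the integers needed for the element distinctness bound of [12, 16].

**Corollary 1** *Let $n$ be large, and let $Q$ be an integer with $\log Q\ge(n\log n)^2$. Every computation tree that decides whether $n$ integers in $[0,Q]$ are distinct has cost $\Omega(n\log n)$.*

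*Proof.* Fix two inputs to be $0$ and $Q$, and put $m=n-2$. The orderings of the other inputs divide $[0,Q]^m$ into $m!$ simplices. Each has diameter $Q\sqrt m$ and contains a ball of radius $Q/(2m+2)$.

Rounding a boundary point down gives an instance with a repetition. Moving each of its coordinates by at most $m+1$, to an integer not yet used, gives an instance without one. After rescaling by $1/(Q\sqrt m)$, both instances are within distance $(m+1)/Q$ of the boundary point. If the normal tree has depth $T\le(n\log n)/10$, this distance is less than $r$. Theorem 1 then gives $m!\le3^m18^T$. □

## 4 Randomized Algorithms

The points chosen in the proof of Theorem 1 depend on the tree, and a randomized algorithm may err on exactly those points. We now use a fixed input distribution. Each coordinate is placed near a multiple of $Q$, at a randomly chosen scale. We show that the gradient of Lemma 2 must reveal many of these scales.

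**Theorem 3** *Let $n$ be large, $3\le k\le n$ and $b\ge2^{n^5}$. Every randomized tree that decides KP on $I(n,k,b)$ has cost*
$$\Omega\big(\min\{H,\ n\log\log b\}\big).$$

*Proof.* Reduce the error to $1/40$ by a constant number of repetitions. Lemmas 4 and 1 then give a distribution on normal trees for $\mathrm{DIV}(m,K,Q)$. Let $T$ be the larger of $n$ and their maximal depth. Write $B=\log b$. We may assume $T\le n\log B$, since otherwise there is nothing to prove. Put
$$\Delta=32^T,\qquad M=\lfloor B^{3/4}\rfloor,\qquad R_s=\Delta^{3s}\quad(1\le s\le M).$$
Since $n\le B^{1/5}$, we have $T^3/M=o(1)$ as $n\to\infty$, and $2R_M<Q$ for large $n$.

Independently for each $i$, choose $\sigma_i\in\{0,\dots,K-1\}$ and $s_i\in\{1,\dots,M\}$ uniformly. Then choose an integer $y_i\in[R_{s_i},2R_{s_i})$ uniformly, and set
$$x_i=\sigma_iQ+y_i.$$
The correct answer on $x$ is no. Let $x^{(i)}$ be obtained by replacing $y_i$ with 0; the correct answer on $x^{(i)}$ is yes. Choose $i$ uniformly as well. By averaging, we can fix a tree in which $x$ and $x^{(i)}$ reach different leaves with probability at least $19/20$.

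*Step 1: some test reveals the scale.* Write $R=R_{s_i}$. We show that, with probability at least $4/5$, the input $x$ is regular and the polynomials on its path satisfy
$$\frac1{6R}\le\max_t\Big|\frac{\partial_if_t(x)}{f_t(x)}\Big|\le\frac{16^T}R.\tag{3}$$

The product of the polynomials of all regular nodes has degree at most $4^T$. By the Schwartz–Zippel lemma, $x$ is regular except with probability $4^T/R_1=o(1)$.

Condition on $i$ and $x^{(i)}$, so that only $s=s_i$ and $y=y_i$ remain random. Restrict the polynomials of all regular nodes to the line $x^{(i)}+ye_i$, and discard the restrictions that vanish identically. Those that remain have at most $4^T$ complex roots in total. Except with probability
$$4^T(2R/8^T+1)/R=o(1),$$
the number $y$ is at distance at least $R/8^T$ from all these roots. Call this event $\mathcal E$. For regular $x$ it implies the upper bound in (3), because each polynomial has degree at most $2^T$.

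List, in order, the remaining restrictions that belong to regular nodes on the path of $x^{(i)}$. The list has at most $T$ members and does not depend on $s$ or $y$. Let $\varphi$ be the first member having a complex root of modulus at most $2R$, if there is one. The choice of $\varphi$ depends on $s$ but not on $y$.

Suppose that $x$ is regular and that its path parts from the path of $x^{(i)}$. At the node where this happens, the restricted polynomial is nonzero at $y$. By (1), at 0 it vanishes or has the opposite sign. It therefore has a root in $[0,y)$. So $\varphi$ exists and comes no later than this node, which means that it lies on the path of $x$.

For a member $\psi$ of the list, let $\nu_\psi(u)$ count its roots of modulus at most $u$, with multiplicity. Put $\eta=1/(c_0T)$ for a large constant $c_0$. Call $s$ *steady* if every member satisfies
$$\nu_\psi(R_s\Delta)\le(1+\eta)\,\nu_\psi(R_s/\Delta).$$
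The intervals $[R_s/\Delta,R_s\Delta]$ are disjoint, and $\nu_\psi\le2^T$. So each member violates this inequality for $O(T/\eta)=O(T^2)$ values of $s$. Hence $s$ is steady except with probability $O(T^3/M)=o(1)$.

Fix a steady $s$ for which $\varphi$ exists, and put $\nu=\nu_\varphi(R/\Delta)$. Steadiness implies $\nu\ge1$. In the sum over the roots
$$\frac{\varphi'(y)}{\varphi(y)}=\sum_{\zeta}\operatorname{Re}\frac1{y-\zeta}$$
we distinguish three groups.

(a) Each of the $\nu$ roots with $|\zeta|\le R/\Delta$ contributes at least $1/(y+|\zeta|)\ge1/(3R)$.

(b) The roots with $|\zeta|>R\Delta$ contribute at most $2^{T+1}/(R\Delta)\le1/(12R)$ in absolute value.

(c) There are at most $\eta\nu$ other roots. For each of them, summing a harmonic series gives
$$\mathbf E_y\,\frac1{\max\{|y-\zeta|,\ R/8^T\}}=O(T/R).$$
So, for $c_0$ large enough, there is probability at most $1/20$ that $\mathcal E$ holds and these roots contribute more than $\nu/(12R)$ in absolute value.

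Outside the exceptional events, $\varphi'(y)/\varphi(y)\ge\nu/(6R)$. This is the lower bound in (3). The total probability of failure is at most $1/20+1/20+o(1)\le1/5$.

*Step 2: one gradient reveals many scales.* Choose independent random signs $w_1,\dots,w_T$. For regular $x$, put
$$G_i(x)=\sum_tw_t\,\frac{\partial_if_t(x)}{f_t(x)},$$
where the sum is over the path of $x$. With probability at least $1/2$, the absolute value of this sum is at least that of its largest term. To see this, pair the two choices of sign for that term.

Call $i$ *legible* if $x$ is regular and
$$\frac1{\Delta R_{s_i}}<|G_i(x)|<\frac{\Delta}{R_{s_i}}.\tag{4}$$
By (3), we can fix the signs so that the expected number of legible indices is at least $2m/5$. Then, with probability at least $1/4$, at least $j=\lceil m/5\rceil$ indices are legible.

Consequently there are a regular leaf and a set $J$ of $j$ indices with the following property. With probability at least $2^{-T-m-2}$, the input reaches that leaf and every index in $J$ is legible. Fix the coordinates outside $J$ so that this probability does not decrease. The event then occurs for at least $2^{-T-m-2}(KM)^j$ values of the tuple $(\sigma_i,s_i)_{i\in J}$.

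*Step 3: counting.* Take the set $V$ of Lemma 2 for this leaf and these signs, and impose the fixed values of the coordinates outside $J$. The resulting algebraic set has dimension at most $j$. On it consider the $j(K+2M)$ polynomials
$$x_i-\sigma Q,\qquad G_i\pm\frac1{\Delta R_s}\qquad(i\in J,\ 0\le\sigma<K,\ 1\le s\le M).$$
At the inputs found in Step 2, their signs determine every $\sigma_i$ with $i\in J$. They also determine every $s_i$ with $i\in J$, because (4) shows that $|G_i|>1/(\Delta R_s)$ exactly when $s\ge s_i$. By (B),
$$2^{-T-m-2}(KM)^j\le3^{m+2T}\big(4e(K+2M)\big)^j .$$
Since $KM/(K+2M)\ge\min\{K,M\}/3$ and $j\le m\le T$, we obtain
$$T=\Omega\big(n\log\min\{K,M\}\big)=\Omega\big(\min\{H,\ n\log B\}\big).$$
Both $K$ and $M$ tend to infinity with $n$, uniformly in $k$ and $b$. So $T>n$ for large $n$. Hence $T$ is the maximal depth, which is at most a constant times the cost. □

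In particular, the bound $\Omega(n\log n)$ of [6] holds for randomized algorithms on integers of $O(n^5)$ bits with $a_{\min}\ge b/3$. For each fixed $k$, the full bound $\Omega(H)$ holds for randomized algorithms on integers of $n^{O(k)}$ bits. Letting $b$ grow gives the randomized bound $\Omega(H)$ for real coefficients with $a_{\min}\ge b/k$, for all $3\le k\le n$.

## 5 Concluding Remarks

We have shown that KP with $b/a_{\min}\le k$ requires $\Omega(nk\log(2n/k))$ deterministic steps, already for integers of polynomial length. Some lower bound on the length is necessary. A tree can learn the entire input by binary search at cost $O(n\log b)$. So a bound $\Omega(H)$ requires $\log b=\Omega(H/n)$, while we have proved that $\log b\ge H^2$ suffices. The correct threshold remains open.

On a coarse grid the count of cells can give the wrong answer, as $\mathrm{DIV}(m,K,2)$ shows. We use a modulus-amplifying polynomial, a device going back to Toda (see [3]). If an integer $u$ is congruent to 0 or 1 modulo $2^j$, then $3u^2-2u^3$ is congruent to the same value modulo $2^{2j}$. Apply this polynomial $\lceil\log\log(m+1)\rceil$ times to each $x_i$ and add the results. The sum determines the number of odd inputs. It has $O(\log^2m\log K)$ bits and can be found by binary search. The total cost is
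$$O(m\log\log m+\log^2m\log K).$$
For $K\ge m$ this is $o(m\log K)$, although there are $K^m$ cubes.

Our randomized bound falls short of the deterministic one when $k$ grows. For $k=n$, Theorem 3 gives $\Omega(n^2)$ only on integers of exponential length. We do not know whether polynomial length suffices there.

Finally, Brimkov and Dantchev [6] asked whether KP can be solved in time $O(n^{2-\delta})\,f(b/a_{\min})$. For fixed $k$, the trees of [11] use $O(n\log^2n)$ tests, each involving a bounded number of inputs. Lower bounds for computation trees therefore cannot give a negative answer, and we leave the question open for uniform machines.
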